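# Control of Generic Multi-Agent Formations with a Periodic Scale: Rigidity in One Dimension Less

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much sensing a formation saves when its scale varies with time. Single-integrator agents in $\mathbb R^d$ measure relative positions in unaligned right-handed frames. They share a clock and a unit of length, but have no memory and exchange no messages. The desired shape is generic, the sensing digraph is strongly connected, and every agent senses at least $d-1$ others; for $d\ge4$, some agent senses at least $d$. Let $G_\triangle$ be the graph in which each agent and the agents it senses form a clique. With a constant scale, the shape can be exponentially stabilized if and only if $G_\triangle$ is rigid in $\mathbb R^d$. We prove that with any smooth nonconstant periodic scale, however small its amplitude, it can be exponentially stabilized about a suitable centre if and only if $G_\triangle$ is rigid in $\mathbb R^{d-1}$. Whenever the condition holds, a smooth periodic law also achieves convergence from almost every initial state. In particular, a directed ring suffices in the plane, and any connected undirected graph without leaves suffices in space. The proof establishes the existence of the law and gives no explicit gains.

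## 1. Introduction

Teams of aerial, underwater or orbiting vehicles often have to hold a shape without a common reference frame. The classical solution regulates the edge lengths of a rigid graph by gradient descent [2]. Its convergence is in general only local, and there are obstructions to global stabilization [3]. Stronger results are known on triangulated graphs [4], while under directed sensing even local stability is delicate [5].

Huang, Yu and Wu [1] observed that tasks such as sensor-target localization prescribe a shape and leave its size open. They compared constant and time-varying scales through a transient cost. They also introduced the *triangular complement* of a graph, which records the distances that an agent can compute between its neighbours. Their time-varying law is centralized and requires a minimally rigid graph, and they asked for both restrictions to be removed. Their comparison raises a more basic question: *can a time-varying scale stabilize formations that no constant scale can, and if so, which ones?*

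Several methods already weaken the rigidity requirement. Weak rigidity [6] uses the angles seen by each agent and, for general numbers of agents, gives local results. Complex Laplacians [7] give planar formations up to similarity on 2-rooted graphs. Sparser graphs suffice when the agents communicate, either to estimate orientations [8] or, on planar trees, to exchange one scalar per link direction [9, 10]. Closest in spirit to this paper, Tang et al. [11] replace bearing rigidity by persistence of excitation. They use a common frame, and a pure scaling does not excite their measurements, because it changes no bearing. Scaling manoeuvres of rigid formations are designed in [12]. In [13], deliberate measurement biases select particular shapes on flexible graphs.

We answer the question for generic shapes on strongly connected digraphs that satisfy the degree conditions of Assumption 2.1. A nonconstant periodic scale about a suitable centre lowers the dimension in which $G_\triangle$ must be rigid by exactly one. The condition is necessary already for local exponential stability, and it is sufficient for almost global stabilization without memory or communication. Global rigidity is not needed, since configurations that look correct to every agent can be made unstable. Unlike the scale function of [1], ours is a prescribed function of time, and no cost is optimized.

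Three ideas in the proof come from earlier work. Time-varying feedback lets decentralized controllers signal to one another through the plant [14]. Lie brackets enlarge the set of available motions, both for formations [15, 16] and for ensembles of initial states [17]. Positive divergence yields almost global convergence [18].

Section 2 fixes the notation. Section 3 states the theorem and proves necessity. Sections 4 and 5 study the configurations that look correct to all agents, under constant and time-varying scales respectively. Section 6 determines which collective motions the agents can generate, and Section 7 builds the control law. Examples and conclusions follow in Sections 8 and 9.

## 2. Preliminary

Throughout, $d\ge2$, $n\ge3$ and $m=dn-d(d+1)/2$. The *rank* of a configuration $q\in(\mathbb R^d)^n$ is the dimension of its affine span. It is in *general position* in an $r$-dimensional affine space if any $r+1$ or fewer of its points are affinely independent. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$, which holds for almost every configuration.

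A *Killing field* is a map $\xi(x)=\Omega x+\xi(0)$ with $\Omega$ skew-symmetric. We often use the fact that a rotation or a skew-symmetric matrix is determined by its restriction to a subspace of dimension $d-1$.

An *infinitesimal motion* of an undirected graph at $q$ is a vector $x$ with $\langle q_j-q_k,x_j-x_k\rangle=0$ on every edge. It is *trivial* if $x_j=\xi(q_j)$ for a single Killing field $\xi$. A graph is *rigid in $\mathbb R^k$* if it has only trivial infinitesimal motions at generic configurations in $\mathbb R^k$.

In the sensing digraph $G$, an arc $(i,j)$ means that $i$ senses $j$. Let $N_i$ be the set of agents sensed by $i$, and call $S_i=N_i\cup\{i\}$ its *star*. The *view* of agent $i$ is $v_i(q)=(q_j-q_i)_{j\in N_i}$, and $V_i(q)$ is the span of these vectors.

**Assumption 2.1.** $G$ is strongly connected and $|N_i|\ge d-1$ for all $i$. If $d\ge4$, then $|N_i|\ge d$ for at least one $i$.

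It follows that $n\ge d$ and $m\ge3$.

**Definition 2.1.** The undirected graph $G_\triangle$ joins two agents whenever they belong to a common star.

For bidirectional sensing, $G_\triangle$ is the sum of $G$ and its triangular complement [1], that is, the square $G^2$.

A *flex* at $q$ is a family of Killing fields $\xi_i(x)=\Omega_ix+\xi_i(0)$ such that $\xi_i(q_j)=\xi_j(q_j)$ on every arc $(i,j)$. It is *constant* if all the $\xi_i$ coincide. Its velocities $x_j=\xi_j(q_j)$ form an infinitesimal motion of $G_\triangle$. A clique in general position has only trivial motions. So when every star is in general position, flexes correspond bijectively to infinitesimal motions of $G_\triangle$, and constant flexes to trivial motions.

**Lemma 2.1 (Whiteley [19]).** *A graph is rigid in $\mathbb R^{d-1}$ if and only if its cone, obtained by joining a new vertex to all the others, is rigid in $\mathbb R^d$.*

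**Lemma 2.2.** *Let $p$ be generic. Let $\Psi$ be a polynomial map over $\mathbb Q$, invariant under rigid motions, whose differential has rank $m$ at $p$. Let $B$ be a semialgebraic set over $\mathbb Q$, invariant under rigid motions, that contains no generic configuration. Then $B$ contains no $q$ of rank at least $d-1$ with $\Psi(q)=\Psi(p)$.*

*Proof.* We have $\dim B<dn$, and configurations of rank at least $d-1$ have orbits of dimension $d(d+1)/2$. The image of this part of $B$ under $\Psi$ is therefore a semialgebraic set over $\mathbb Q$ of dimension less than $m$. Its points have transcendence degree less than $m$, whereas $\Psi(p)$ has transcendence degree $m$. ∎

## 3. Scale function and stabilizability

Fix a desired configuration $p$ and a smooth $T$-periodic *scale function* $\rho(t)>0$. Given a *centre* $c\in\mathbb R^d$, the *target motions* are
$$z_i(t)=b+\rho(t)R(p_i-c),\qquad b\in\mathbb R^d,\quad R\in SO(d).\tag{1}$$
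They have the desired shape at every instant. Let $\mathcal T_t$ be the set of their values at time $t$.

The agents obey
$$\dot z_i=f_i(t,v_i(z)).\tag{2}$$
The law is *admissible* if the $f_i$ are smooth, are periodic in $t$ with a common period that is a multiple of $T$, and satisfy $f_i(t,Rv)=Rf_i(t,v)$ for all $R\in SO(d)$. Each agent can then evaluate its law in any right-handed frame.

A law *stabilizes* the shape if the motions (1) solve (2) and there are $C,\alpha>0$ such that
$$\operatorname{dist}(z(t),\mathcal T_t)\le Ce^{-\alpha t}\operatorname{dist}(z(0),\mathcal T_0),\qquad t\ge0,\tag{3}$$
for all $z(0)$ near $\mathcal T_0$. It stabilizes the shape *almost globally* if, in addition, every solution exists for all $t\ge0$ with bounded relative positions, and Lebesgue-almost every solution converges exponentially to one of the motions (1).

**Problem 3.1.** Given $\rho$, find the sensing graphs on which some centre and some admissible law stabilize the shape.

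**Theorem 3.1.** *Let Assumption 2.1 hold, let $p$ be generic, and let $\rho$ be smooth, positive and periodic. Put $d_\rho=d$ if $\rho$ is constant and $d_\rho=d-1$ otherwise. The following are equivalent.*

*(a) For some centre, an admissible law stabilizes the shape.*

*(b) For some centre in the convex hull of $p$, an admissible law stabilizes the shape almost globally.*

*(c) $G_\triangle$ is rigid in $\mathbb R^{d_\rho}$.*

Clearly (b) implies (a).

*Proof that (a) implies (c).* Suppose that (c) fails. If $\rho$ is constant, there is a nonconstant flex at $p$.

If $\rho$ is not constant, there is a nonconstant flex with $\xi_i(c)=0$ for all $i$. Indeed, when $(p,c)$ is generic, Lemma 2.1 gives a nontrivial motion of the cone over $G_\triangle$ that fixes the apex $c$. Its restrictions to the cliques $S_i\cup\{c\}$ form such a flex. For other centres the solution space of these linear equations has at least the same dimension, while the constant solutions always have dimension $d(d-1)/2$.

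Take $c=0$ and put $x_i(t)=\rho(t)\xi_i(p_i)$. Then $v_i(x)=\Omega_iv_i(\rho p)$. Along the solution $\rho(t)p$, equivariance gives
$$D_vf_i\cdot v_i(x)=\Omega_if_i=\dot\rho\,\Omega_ip_i=\dot x_i-\dot\rho\,\xi_i(0).\tag{4}$$
In both cases the last term vanishes. Thus $x$ is a periodic solution of the variational equation that is not tangent to $\mathcal T_t$. Applying (3) to the initial states $\rho(0)p+\epsilon x(0)$ and letting $\epsilon\to0$ gives a contradiction. ∎

**Remark 3.1.** For a generic centre this obstruction is a lack of information. If the cone is flexible, then by [20] there are noncongruent configurations $q$ arbitrarily near $p$ with $q_j-c=R_i(p_j-c)$ for $j\in S_i$. Turn the frame of agent $i$ by $R_i$. Along $\rho(t)(q-c)$, every agent then measures and executes the same signals as along the target. Neither memory nor communication can distinguish the two motions.

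**Remark 3.2.** By equivariance, an agent with fewer than $d-1$ neighbours can move only within the affine span of its star. It cannot follow a scaling about a generic centre.

It remains to prove that (c) implies (b). Once the centre is chosen, we translate $p$ so that $c=0$. Let $M$ be the vector space of configurations modulo translations. On $M$, the words *invariant* and *equivariant* refer to $SO(d)$. Agent $i$ is *satisfied* at $y$ if $v_i(y)=R_iv_i(p)$ for some rotation $R_i$, which is then unique. The configurations that satisfy all agents form a compact real algebraic set $\mathcal C\subset M$.

Choose a smooth, compactly supported, equivariant map $D_i$ with $D_i(Rv_i(p))=Rp_i$. To obtain one, expand $p_i$ in the basis formed by $d-1$ entries of $v_i(p)$ and their cross product. Apply the same formula to an arbitrary view, and multiply by an invariant cutoff equal to one near the satisfied views. We use laws of the form
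$$f_i(t,v)=\dot\rho\,D_i(v/\rho)+\rho\,X_i(t,v/\rho),\tag{5}$$
where $X_i$ vanishes on satisfied views. The motions (1) are then solutions. In terms of $y=z/\rho$ and $\tau(t)=\log(\rho(t)/\rho(0))$, the system reads
$$\dot y=\dot\tau\,H(y)+X(t,y),\qquad H_i(y)=D_i(v_i(y))-y_i.\tag{6}$$

Let $\Phi_\tau$ be the flow of $H$ on $M$, and let $\mathcal I$ be the range of $\tau(t)$. Define
$$\mathcal N=\{y\in M:\ \Phi_\tau(y)\in\mathcal C\text{ for all }\tau\in\mathcal I\}.$$
We call these configurations *silent*: starting from one, no agent ever sees an error. The rotations of $p$ are silent, but there may be others. We need two properties.

**(P1)** $\mathcal N$ is a finite union of $SO(d)$-orbits, and $\Phi_\tau$ fixes it pointwise for $\tau\in\mathcal I$.

**(P2)** If $q\in\mathcal N$ and $D\Phi_\tau(q)x$ is an infinitesimal motion of $G_\triangle$ for all $\tau\in\mathcal I$, then $x$ is trivial.

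**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, if (P1) and (P2) hold, then some admissible law (5) stabilizes the shape almost globally.*

Sections 4 and 5 derive (P1) and (P2) from (c). Sections 6 and 7 prove Theorem 3.2.

## 4. Formations under time-invariant scale

For constant $\rho$ the centre is irrelevant, $\mathcal I=\{0\}$ and $\mathcal N=\mathcal C$.

**Lemma 4.1.** *If $\rho$ is constant and $G_\triangle$ is rigid in $\mathbb R^d$, then (P1) and (P2) hold.*

*Proof.* Apply Lemma 2.2 to the squared edge lengths of $G_\triangle$, with $B$ the set of configurations that have a nontrivial infinitesimal motion. No point of $\mathcal C$ lies in $B$, which is (P2). Every orbit is therefore isolated in the compact set $\mathcal C$, which gives (P1). ∎

## 5. Formations under time-varying scale function

In this section $\rho$ is not constant and $G_\triangle$ is rigid in $\mathbb R^{d-1}$. If $n=d$, every agent senses all the others, and (P1) and (P2) hold for any centre. So assume $n>d$.

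### 5.1. Choice of the centre

Let agent 1 have a largest star, and write $K=S_1$. Call $G$ *thin* if $|K|=d$. In that case all stars have $d$ members, and $d\le3$ by Assumption 2.1. Put $K'=\{i:S_i=K\}$ if $G$ is thin, and $K'=\emptyset$ otherwise. By strong connectivity, $K'$ is a proper subset of $K$.

For weights $\lambda_k$ with sum one, let $c(q)=\sum_{k\in K}\lambda_kq_k$. Call $q$ *good* if the following hold once $c(q)$ is moved to the origin.

- **(G0)** $q$ is in general position, and the vectors $q_j$, $j\in S_i$, span $\mathbb R^d$ for every $i\notin K'$.
- **(G1)** Every flex with $\xi_i(0)=0$ for all $i$ is constant.
- **(G2)** Every flex with $\Omega_iq_i=0$ for all $i$ is a common translation.

**Lemma 5.1.** *There are positive rational weights for which every generic configuration is good.*

*Proof.* Each condition says that certain matrices, polynomial in $(q,\lambda)$, have the largest rank they can have. Each is therefore Zariski open. Since positive rational weights are Zariski dense, it suffices to satisfy each condition for one real pair $(q,\lambda)$, with weights of any sign. For (G0), note that if $|S_i|=d$ and $i\notin K'$, then $c(q)$ depends on a point outside $S_i$. For the other two conditions we send the centre to infinity.

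*Step 1.* We find a configuration $\bar q$ in $\mathbb R^{d-1}$ such that:

1. the points $\bar q_k$, $k\in K$, are affinely dependent;
2. every flex at $\bar q$ is constant;
3. the bivectors $\sum_s\bar q_{i_s}\wedge\bar q_{i_{s+1}}$, taken over the cycles of the undirected graph underlying $G$, span $\bigwedge^2\mathbb R^{d-1}$.

If $G$ is not thin, take $\bar q$ generic. Property 1 is automatic, and property 2 follows from rigidity. Property 3 holds generically in $\mathbb R^k$ for every connected graph of minimum degree at least $k$, by induction on $k$. The case $k=1$ is empty. For $k>1$, remove a vertex $w$ that is not a cut vertex, place the rest generically in $\mathbb R^{k-1}$, and place $w$ at $e_k$. The cycles avoiding $w$ span $\bigwedge^2\mathbb R^{k-1}$. Modulo this space, the cycles through $w$ give $e_k\wedge(\bar q_a-\bar q_b)$ for all neighbours $a,b$ of $w$, and these span the rest.

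If $G$ is thin and $d=2$, let the two points of $K$ coincide. Killing fields of the line are translations, so property 2 follows from connectivity. Property 3 is empty.

If $G$ is thin and $d=3$, put $K$ at three distinct collinear points and choose the other points generically. The underlying graph is connected, has minimum degree at least two, and has $n>3$ vertices. It therefore has a cycle through a vertex outside $K$, which gives property 3.

For property 2, extend the triangle $K$ to a spanning minimally rigid subgraph of $G_\triangle$. We show, by induction on the number of vertices, that any motion of such a graph that vanishes on $K$ is zero. The graph has $2n-3$ edges, and at least two of them leave $K$. The degrees outside $K$ thus sum to at most $4n-14$, so some $w\notin K$ has degree two or three.

If the degree is two, delete $w$ and apply the induction hypothesis. If it is three, Laman's reduction [21] gives a minimally rigid graph by deleting $w$ and adding a new edge $ab$ between two of its neighbours. One of $a,b$ is outside $K$, so the three neighbours are not collinear. Place $w$ at a third point of the line $ab$. Every motion then respects the edge $ab$, so it vanishes away from $w$, and hence also at $w$. The conclusion persists for generic $w$. Applying it to the flex $(\xi_i-\xi_1)_i$ proves property 2.

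*Step 2.* Choose $\mu\ne0$ with $\sum_K\mu_k=0$ and $\sum_K\mu_k\bar q_k=0$. Add last coordinates and translate to obtain $q$ in $\mathbb R^d$ with $\sum_K\mu_kq_k=e_d$ and $q_1=0$. Then, for every $s$, the point $se_d$ is an affine combination of the points of $K$.

A flex at $q$ with $\Omega_ie_d=0$ for all $i$ is constant. Indeed, its horizontal part is a flex at $\bar q$, and its vertical parts agree by connectivity.

Suppose that (G1) fails for the centres $se_d$ along a sequence $s\to\infty$. Then there are flexes of unit norm with $\xi_1=0$ and $\xi_i(se_d)=0$. Any limit of these has $\Omega_ie_d=0$ and $\xi_1=0$. It is therefore zero, a contradiction.

Suppose that (G2) fails along such a sequence. Then there are flexes of unit norm with $\xi_1(0)=0$ and $\Omega_iq_i=s\Omega_ie_d$. Any limit is a constant flex $x\mapsto\Omega x$ with $\Omega\ne0$ and $\Omega e_d=0$. Before passing to the limit, each arc satisfies
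$$\langle se_d,x_j-x_i\rangle=-\langle\Omega_iq_i,q_j-q_i\rangle=\langle q_i,\Omega_iq_j\rangle .$$
The left sides, with signs, sum to zero around every cycle. In the limit, the skew form $\Omega$ annihilates every bivector in property 3. Hence $\Omega=0$, again a contradiction. ∎

Fix these weights. The centre is $c=c(p)$, which lies in the convex hull of $p$ and is taken as the origin.

### 5.2. Silent configurations

**Lemma 5.2.** *A point of $M$ is silent if and only if it has a representative $q$ with*
$$q_j=R_ip_j\quad\text{for all } i \text{ and all } j\in S_i,\qquad R_i\in SO(d).\tag{7}$$
*Every such $q$ is good, and (P1) holds.*

*Proof.* If (7) holds, then $q\in\mathcal C$ and $H(q)=0$, so $q$ is silent and fixed by the flow.

Conversely, a silent trajectory of $H$ lies in $\mathcal C$ for an interval of $\tau$. The field $H$ is polynomial near the compact algebraic set $\mathcal C$. By analytic continuation, the trajectory lies in $\mathcal C$ for all real $\tau$. Lift it to a solution $y(\tau)$ in $\mathbb R^{dn}$ and put $z(s)=sy(\log s)$ for $s>0$. Then
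$$z_i'(s)=R_i(s)p_i,\qquad z_j(s)-z_i(s)=sR_i(s)(p_j-p_i)\quad(j\in S_i).\tag{8}$$
As $s\to0$, all the $z_i$ tend to one point, which we take as the origin. Agent $i$ has speed $|p_i|$, so $|z_i(s)|\le s|p_i|$.

The points $z_k(s)$, $k\in K$, are congruent to the points $sp_k$, and $\sum\lambda_kp_k=0$. The variance identity gives
$$\sum_K\lambda_k|z_k(s)|^2=\Big|\sum_K\lambda_kz_k(s)\Big|^2+s^2\sum_K\lambda_k|p_k|^2 .$$
Since the weights are positive, $|z_k(s)|=s|p_k|$ for all $k\in K$ and all $s$.

Whenever this equality holds for an agent $i$, it moves along a ray with constant velocity, so $z_i=sR_ip_i$. Then (8) gives $z_j=sR_ip_j$ for $j\in N_i$, and the equality holds for $j$ as well. By strong connectivity it holds for all agents. Thus $z(s)=sq$, where $q$ satisfies (7).

Let $\Psi(y)$ list the squared edge lengths of $G_\triangle$ and the numbers $|y_j-c(y)|^2$. We claim that $D\Psi$ has rank $m$ at every good $q$. Take $c(q)=0$. A vector $x$ in the kernel comes from a flex. After subtracting a translation we have $c(x)=\xi_1(0)=0$, and then
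$$\langle\xi_i(0),q_j\rangle=\langle x_j,q_j\rangle=0\qquad(j\in S_i).$$
By (G0), $\xi_i(0)=0$ for $i\notin K'$. For $i\in K'$ we have $\xi_i=\xi_1$. So (G1) shows that $x$ is trivial, which proves the claim.

Equation (7) implies $\Psi(q)=\Psi(p)$. By Lemma 2.2, every silent $q$ is good. By the claim, its orbit is isolated in the compact set $\mathcal N$. ∎

### 5.3. Linearization at silent configurations

**Lemma 5.3.** *(P2) holds.*

*Proof.* Let $q$ satisfy (7), and let $A=DH(q)$, acting on $\mathbb R^{dn}$. If $x$ comes from a flex, equivariance gives
$$(Ax)_i=\Omega_iq_i-x_i=-\xi_i(0).\tag{9}$$
Since $\mathcal I$ is a nondegenerate interval, the vectors in (P2) form the largest $A$-invariant space of infinitesimal motions. This space contains the trivial motions. Suppose that it is larger, and let $x$ represent a complex eigenvector of $-A$ on the quotient, with eigenvalue $\nu$. We extend inner products bilinearly. Then
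$$\xi_i(0)=\nu x_i+b+\Theta q_i$$
for some vector $b$ and some skew-symmetric $\Theta$. The map $-A$ is the identity on translations and zero on rotations about the origin. By adding a trivial motion to $x$, we may assume that $b=0$ unless $\nu=1$, and that $\Theta=0$ unless $\nu=0$.

If $\nu=1$, then $\Omega_iq_i=-b$ for all $i$. So $b$ is orthogonal to every $q_i$, and $b=0$. By (G2), $x$ is trivial.

Let $\nu\ne1$. Then $\langle x_j,q_j\rangle=\langle\xi_j(0),q_j\rangle=\nu\langle x_j,q_j\rangle$, so
$$\langle\xi_i(0),q_j\rangle=\langle x_j,q_j\rangle=0\qquad(j\in S_i).\tag{10}$$
By (G0), $\xi_i(0)=0$ for $i\notin K'$. If $G$ is thin, we show that also $\xi_1(0)=0$, which covers every $i\in K'$.

If $\nu=0$, then $\Theta q_i=0$ for all $i\notin K'$. An agent of $K\setminus K'$ and an agent outside $K$ give two independent vectors $q_i$. Since $d\le3$, this forces $\Theta=0$.

If $\nu\ne0$, then $x_i=0$ for $i\notin K'$, and $x_j=\xi_1(0)/\nu$ for $j\in K'$. Some $l\notin K'$ senses some $j\in K'$, and $S_l$ contains some $k\notin K$. The edge $jk$ of $G_\triangle$, together with (10), gives $\langle x_j,q_k\rangle=0$. Thus $\xi_1(0)$ is orthogonal to $q_k$ and to all the points of $K$, so it vanishes.

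Now (G1) shows that $x$ is trivial. In every case this contradicts the choice of $x$. ∎

## 6. Controllability of the multi-agent formation system

From now on we assume (P1) and (P2).

Let $\mathfrak X_i$ be the space of vector fields on $M$ that move only agent $i$, with a velocity that is a smooth, compactly supported, equivariant function of $v_i$ vanishing on satisfied views. The *generators* are the pull-backs $\Phi_\tau^*X$ with $X\in\mathfrak X_i$ and $\tau\in\mathcal I$. They lie in the Fréchet space $\mathfrak B$ of equivariant fields that are bounded together with all their derivatives.

Let $\Gamma$ be the group generated by the flows of the generators. Let $\mathfrak g$ be the closed linear span in $\mathfrak B$ of the fields $g^*Y$, where $g\in\Gamma$ and $Y$ is a generator. The space $\mathfrak g$ is preserved by $\Gamma$, and the flow of each $g^*Y$ lies in $\Gamma$. Differentiating along these flows shows that $\mathfrak g$ is a Lie algebra. Its elements vanish on $\mathcal N$, and $\Gamma$ fixes $\mathcal N$ pointwise.

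Let $Z\subset M$ be the closed set of configurations that have rank at most $d-2$, or have $y_i=y_j$ on some arc. It is a finite union of submanifolds of codimension at least two, and it is disjoint from $\mathcal C$. The quotient $\mathcal X=(M\setminus Z)/SO(d)$ is a connected manifold of dimension $m$.

A *tour* is a closed directed walk $i_0,i_1,\dots,i_\ell=i_0$ that uses every arc. The next lemma says that the gains around a tour detect misaligned stars.

**Lemma 6.1.** *Let $y$ be generic, and let $y'$ satisfy $v_i(y')=R_iv_i(y)$ with $R_i\in SO(d)$. Suppose that, for some tour,*
$$\prod_{s=1}^\ell\langle R_{i_{s-1}}w_s,R_{i_s}b_s\rangle=\prod_{s=1}^\ell\langle w_s,b_s\rangle\quad\text{for all }w_s\in V_{i_{s-1}}(y),\ b_s\in\mathbb R^d.\tag{11}$$
*Then all the $R_i$ are equal.*

*Proof.* Vary one factor at a time. On each arc, $\Theta_{ij}=R_i^TR_j$ must act on $V_i(y)$ as a scalar $\kappa_{ij}=\pm1$. Hence $\Theta_{ij}=\kappa_{ij}\pi_i\pm(I-\pi_i)$, where $\pi_i$ is the orthogonal projector onto $V_i(y)$. This projector is a rational function of $y$, and is the identity if $|N_i|\ge d$.

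Summing the displacements of $y'$ around a simple directed cycle $j_1,\dots,j_r$ gives
$$\sum_{s=1}^r\Theta_{j_1j_2}\cdots\Theta_{j_{s-1}j_s}(y_{j_{s+1}}-y_{j_s})=0 .$$
As $y$ is generic, this is an identity of rational functions. Evaluate it at configurations in general position in a fixed linear hyperplane, on which each $\Theta_{ij}$ acts as $\kappa_{ij}$. The identity becomes linear, and the coefficient of $y_{j_2}$ is $1-\kappa_{j_1j_2}$. Every arc lies on a simple cycle, so every $\kappa_{ij}$ equals one. Hence $\Theta_{ij}=I$. ∎

### 6.1. Motions away from the silent configurations

**Lemma 6.2.** *Every smooth equivariant field with compact support in $M\setminus(Z\cup\mathcal N)$ belongs to $\mathfrak g$.*

*Proof.* Define $\Gamma_0$ and $\mathfrak g_0$ like $\Gamma$ and $\mathfrak g$, but with $\tau=0$ only. Call a point *free* if it has an invariant neighbourhood such that all equivariant fields compactly supported there lie in $\mathfrak g_0$. The group $\Gamma_0$ preserves the set of free points.

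Call a view *regular* if it spans at least $d-1$ dimensions, has no zero entry, and is not satisfied. Let $U$ be the open set where all views are regular. Let $\mathfrak X_i^\circ\subset\mathfrak X_i$ consist of the fields supported in regular views. Rotations act freely on regular views, so these fields give agent $i$ any velocity at any point of $U$.

*Step 1: if $X\in\mathfrak g_0$, $Y\in\mathfrak X_i^\circ$, and $a$ is a smooth invariant function of $v_i$, then $(Xa)Y\in\mathfrak g_0$.*

The fields $aY$ and $a^2Y$ belong to $\mathfrak X_i^\circ$, and direct expansion gives
$$[a^2Y,[X,Y]]-2[aY,[X,aY]]+[Y,[X,a^2Y]]=4(Xa)(Ya)Y .$$
Polarizing in $Y$, we obtain
$$(Xa)\big((Ya)Y'+(Y'a)Y\big)\in\mathfrak g_0\qquad(Y,Y'\in\mathfrak X_i^\circ).\tag{12}$$
Suppose that $\nabla_{y_i}a\ne0$ on the support of $Y$, and choose $Y'$ with $Y'a=1$ there. Applying (12) to the pair $((Ya)Y',Y')$ shows that $(Xa)(Ya)Y'\in\mathfrak g_0$. Subtracting this from (12) proves the claim. A general $a$ is the difference of the functions $a+k|y_j-y_i|^2$ and $k|y_j-y_i|^2$, with $j\in N_i$. For large $k$, both satisfy the gradient condition.

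*Step 2: every generic $y\in U$ is free.*

Let $\mathcal B$ be the linear span of the products $\prod_s(X_sa_s)$ over all tours, where $X_s\in\mathfrak X^\circ_{i_s}$ and $a_s$ is an invariant function of $v_{i_{s-1}}$. These products are invariant and have compact support in $U$. Tours can be concatenated, so $\mathcal B$ is an algebra. It is also closed under multiplication by invariant functions of any one view. Start a tour at $i$ and apply Step 1 along it backwards. This gives
$$\mathcal B\,\mathfrak X_i^\circ\subset\mathfrak g_0\quad\text{for every }i.\tag{13}$$

Some element of $\mathcal B$ is nonzero at $y$. Suppose that all elements take the same values at $y'$ as at $y$. Then so do all invariant functions of each view, and hence $v_i(y')=R_iv_i(y)$. For an arc $(i,j)$, the gradients in $y_j$ of the squared distances within $S_i$ span $V_i(y)$. Thus (11) holds, and $y'$ is a rotation of $y$ by Lemma 6.1.

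Next, suppose that a tangent vector $x$ at $y$ annihilates $\mathcal B$. It then annihilates the invariant functions of each view, so it comes from a flex. Along $x$, a factor $\langle w,b\rangle$ belonging to the arc $(i,j)$ has derivative $\langle(\Omega_i-\Omega_j)w,b\rangle$. Varying this factor alone shows that $\Omega_i-\Omega_j$ acts on $V_i(y)$ as a scalar, which is zero by skew symmetry. So $\Omega_i=\Omega_j$ on every arc, and $x$ is trivial.

By compactness of the supports, finitely many elements of $\mathcal B$ therefore form a map $\beta$ with three properties: $\beta(y)\ne0$, the fibre through $y$ is the orbit of $y$, and $\beta$ induces an immersion of $\mathcal X$ at this orbit. Every smooth invariant function supported near the orbit is then $\psi\circ\beta$ for a smooth $\psi$ that vanishes near $0$. Approximate $\psi$ and its derivatives by polynomials without constant term. This shows that (13) extends to all such functions. The fields of the spaces $\mathfrak X_i^\circ$ span the tangent space near $y$, so $y$ is free.

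*Step 3: every $y\notin Z\cup\mathcal C$ is free.*

Near its current view, an unsatisfied agent $j$ may use the linear field $E_{jk}:\dot y_j=y_k-y_j$ for any $k\in N_j$. A short motion along this field changes the distance from $j$ to every agent that senses it, since the squared distance is a nonconstant quadratic in the displacement. All these agents are then unsatisfied. By strong connectivity, finitely many short motions make every agent unsatisfied without entering $Z$.

For distinct $i,j,k$ we have $[E_{jk},E_{ij}]=E_{ik}-E_{ij}$. As in [16], the fields on the arcs therefore generate $E_{ik}$ for all pairs. The Chow–Rashevskii theorem gives the following.

$(*)$ If no agent is satisfied, an element of $\Gamma_0$ moves the configuration into general position within its own affine span.

In the present case the rank is at least $d-1$, so we reach $U$. The $\Gamma_0$-orbit of a point of $U$ contains an open subset of $U$, and hence a generic point. Step 2 shows that $y$ is free.

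*Step 4.* Let $y\in\mathcal C\setminus\mathcal N$. The curve $\Phi_\tau(y)$, $\tau\in\mathcal I$, leaves the compact set $\mathcal C$, so it passes through a point outside $Z\cup\mathcal C$. Since $\Phi_\tau^*\mathfrak g_0\subset\mathfrak g$, all equivariant fields supported near the orbit of $y$ lie in $\mathfrak g$. An invariant partition of unity completes the proof. ∎

### 6.2. Motions at the silent configurations

Choose one point $q$ in each silent orbit, with $p$ among them, and let $E_q$ be the tangent space of $\mathcal X$ there. Each $X\in\mathfrak g$ has a linear part $X_q\in\mathfrak{gl}(E_q)$.

**Lemma 6.3.** *There is $X\in\mathfrak g$ such that $X_p=-I$ and, for every $q\ne p$, the map $X_q$ has one positive and $m-1$ negative eigenvalues.*

*Proof.* Let $a$ be a linear combination of squared distances within $S_i$. Let $Y$ move only agent $i$, by a compactly supported equivariant function of its view. Then $(a-a(p))Y\in\mathfrak X_i$.

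The linear part of this field at $q$ is $b\otimes\gamma:x\mapsto\gamma(x)b$. Here $b$ ranges over the image $B_i\subset E_q$ of the velocities of agent $i$, and $\gamma=da$ ranges over a subspace $C_i\subset E_q^*$. The trace $\gamma(b)$ is the same at every $q$, because it depends only on the view of agent $i$ up to rotation. The pairing of $C_i$ with $B_j$ is nonzero for each $j\in S_i$.

Let $\mathfrak l\subset\bigoplus_q\mathfrak{gl}(E_q)$ be the Lie algebra generated by the linear parts of these fields and of their pull-backs by $\Phi_\tau$, $\tau\in\mathcal I$. Every element of $\mathfrak l$ comes from $\mathfrak g$ and has the same trace in all components.

We first show that each projection $\mathfrak l_q$ equals $\mathfrak{gl}(E_q)$. If $\Pi$ has rank one, then
$$[\Pi,[\Pi,W]]=(\operatorname{tr}\Pi)(\Pi W+W\Pi)-2\operatorname{tr}(\Pi W)\,\Pi .$$
So $\mathfrak l_q$ is closed under multiplication by its rank-one elements of nonzero trace. Such elements span $B_i\otimes C_i$. Multiplying along directed paths gives $B_i\otimes C_j\subset\mathfrak l_q$ for all $i,j$, and hence $E_q\otimes\sum_jC_j\subset\mathfrak l_q$. The same argument applies after conjugation by $D\Phi_\tau(q)$. By (P2), the covectors $\gamma\circ D\Phi_\tau(q)$ span $E_q^*$. Thus $\mathfrak l_q=\mathfrak{gl}(E_q)$.

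The derived algebra $[\mathfrak l,\mathfrak l]$ projects onto each simple algebra $\mathfrak{sl}(E_q)$. It is therefore semisimple, and each projection is an isomorphism on one simple ideal and zero on the others. Call $q$ and $q'$ *linked* if they use the same ideal. In that case an isomorphism $\mathfrak{sl}(E_q)\to\mathfrak{sl}(E_{q'})$ carries the traceless part of $X_q$ to that of $X_{q'}$ for all $X\in\mathfrak l$, since these parts are determined by the adjoint action of $X$ on the ideal.

Such an isomorphism has the form $W\mapsto SWS^{-1}$ or $W\mapsto-SW^TS^{-1}$. Consider an element that has rank one and trace one in every component. Its traceless part has the eigenvalue $-1/m$ with multiplicity $m-1\ge2$, which excludes the second form. Since the traces agree, $X_{q'}=SX_qS^{-1}$ for all $X\in\mathfrak l$.

If some $q\ne p$ were linked to $p$, the products of the maps $b\otimes\gamma$ along a tour would have equal traces at $p$ and $q$. This is exactly (11), so Lemma 6.1 would put $q$ in the orbit of $p$. Hence $p$ is linked only to itself.

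Take $X\in\mathfrak l$ with trace $-m$, and add elements of the simple ideals. We can arrange that $X_p=-I$ and that, for one $q$ in each other linked class,
$$X_q=\operatorname{diag}\Big(1,-\tfrac{m+1}{m-1},\dots,-\tfrac{m+1}{m-1}\Big).$$
The remaining components are similar to these. ∎

## 7. Design of the control law

We first construct a centralized field with robust convergence properties, and then approximate its flow by a law of the form (5).

### 7.1. A model vector field

Let $(\mathcal Ly)_i=\sum_{j\in N_i}(y_i-y_j)$. By strong connectivity, $-\mathcal L$ is Hurwitz on $M$. Let $L$ be the field obtained from $-\mathcal Ly$ by switching each agent off, with an invariant cutoff, in a bounded neighbourhood of its satisfied views. Then $L$ is a local law that vanishes near $\mathcal C$, and $L+\mathcal Ly\in\mathfrak B$.

Give $M$ an invariant Euclidean norm, and let $Q>0$ solve $\mathcal L^TQ+Q\mathcal L=I$. The measure $\omega=e^{-y^TQy}\,dy$ is finite and invariant. For every $F\in L+\mathfrak g$,
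$$\operatorname{div}_\omega F:=\operatorname{div}F-2y^TQF=|y|^2+O(1+|y|).\tag{14}$$

**Lemma 7.1.** *There are $F\in L+\mathfrak g$ and a compact invariant region $P\subset M\setminus Z$, with smooth boundary and with $\mathcal N$ in its interior, such that:*

1. *the linear parts of $F$ on $\mathcal N$ are those of Lemma 6.3;*
2. *$F$ points strictly into $P$, and its chain recurrent set in $P/SO(d)$ consists of the silent orbits;*
3. *$\operatorname{div}_\omega F>0$ outside the interior of $P$.*

*Proof.* Start with $F=L+X$, where $X$ is given by Lemma 6.3. All later changes vanish near $\mathcal N$.

*Step 1: positive divergence on $Z$.* Let $Z_0$ be the set where $y_i=y_j$ on some arc. For $1\le r\le d-2$, let $Z_r=Z_0\cup\{\text{rank}\le r\}$. Put $Z_{-1}=\emptyset$, and note that $Z_{d-2}=Z$.

A *source* on a set is a family $W_\epsilon\in\mathfrak g$, vanishing near $\mathcal N$, with the following behaviour as $\epsilon\to0$. Uniformly on $M$ we have $W_\epsilon\to0$ and $\operatorname{div}W_\epsilon\ge-o(1)$, and on the given set $\operatorname{div}W_\epsilon\ge2-o(1)$. Finite sums of sources are sources on the union. If $g\in\Gamma$, then $\operatorname{div}(g^*W)=(\operatorname{div}W)\circ g+O(\sup|W|)$, so pull-backs of sources are sources on the preimage.

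We claim that each point of $Z_r\setminus Z_{r-1}$ has a neighbourhood in $Z_r$ that carries a source. For $r=0$, take an arc with $y_i=y_j$ and put $w=y_i-y_j$. For $r\ge1$, no agent is satisfied. Also, $\Gamma$ preserves the set of configurations of rank at most $r$, since these are the ones fixed by a conjugate of $SO(d-r)$. By $(*)$ we may therefore assume general position in the affine span. Take any agent $i$ and $r+1$ of its neighbours, and let $w$ be the orthogonal offset of $y_i$ from their affine span.

In both cases let only agent $i$ move, with velocity
$$\chi(v_i)\,\frac{\epsilon^2w}{\epsilon^2+|w|^2}.$$
Here $\chi\ge0$ is an invariant cutoff, equal to one near the current view and supported near its orbit. This field is $O(\epsilon)$, and its divergence is
$$\chi\,\epsilon^2\,\frac{(d-r)\epsilon^2+(d-r-2)|w|^2}{(\epsilon^2+|w|^2)^2}+O(\epsilon).$$
It is therefore a source on $\{\chi=1,\ w=0\}$. For $r\ge1$, this set contains a neighbourhood in $Z_r$. For $r=0$, sum over the arcs whose endpoints coincide at the given point. This proves the claim.

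Suppose inductively that $\operatorname{div}_\omega F>0$ on $Z_{r-1}$. By (14), the part of $Z_r$ where positivity fails is compact. Take a source on a relatively open neighbourhood of this part with compact closure. Add $kW_\epsilon$ to $F$, first choosing $k$ large and then $\epsilon$ small. The weighted divergence becomes positive on that neighbourhood. On the rest of $Z_r$ it was at least $\delta(1+|y|)$ for some $\delta>0$, and it decreases by at most $o(1)(1+|y|)$. By induction, $\operatorname{div}_\omega F>0$ on $Z$.

The remaining changes have compact support in $M\setminus(Z\cup\mathcal N)$, so Lemma 6.2 allows them.

*Step 2: the trapping region.* On $\mathcal X$, the orbit of $p$ is a hyperbolic sink. Each other silent orbit is a hyperbolic saddle with a one-dimensional unstable manifold. Continue each local unstable branch by an embedded arc that ends along a trajectory near the sink. Since $\mathcal X$ is connected and $m\ge3$, the arcs can be chosen disjoint from each other and from the other local branches. Change $F$ near the arcs so that they become trajectories.

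Let $\mathcal A$ be the union of the sink, the saddles and their unstable manifolds. This compact set is asymptotically stable, because a trajectory near a saddle either converges to it or follows an unstable branch to the sink. By the converse Lyapunov theorem [22], there is a smooth function $\psi\ge0$ near $\mathcal A$, vanishing exactly on $\mathcal A$, with $F\psi<0$ elsewhere. Let $P$ be the preimage in $M$ of a small compact sublevel set $\{\psi\le\psi_0\}$. Statement 2 holds because the flow on $\mathcal A$ has no cycle of connecting trajectories.

Now multiply $F$ by $1+\vartheta(\psi)$, where $\vartheta$ is supported near $\psi_0$, $|\vartheta|<1$ and $\vartheta(\psi_0)=0$. This only reparametrizes the trajectories. On $\partial P$ it adds $\vartheta'(\psi_0)F\psi$ to the divergence. Taking $\vartheta'(\psi_0)$ sufficiently negative makes $\operatorname{div}_\omega F>0$ on $\partial P$.

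*Step 3: redistribution of the divergence.* Let $\Sigma$ be one of the finitely many components of $M\setminus P$, and put $f=\operatorname{div}_\omega F$. By the divergence theorem, $\int_\Sigma f\,\omega$ is the flux from $\Sigma$ into $P$, which is positive. The set $\{f\le0\}\cap\Sigma$ is a compact subset of the connected open set $\Sigma\setminus Z$.

Choose an invariant cutoff $0\le\chi\le1$ with compact support in $\Sigma\setminus Z$, equal to one on that compact set, and such that $\int\chi f\,\omega>0$. Put
$$\tilde f=(1-\chi)f+\kappa\chi,\qquad\kappa=\frac{\int\chi f\,\omega}{\int\chi\,\omega}.$$
Then $\tilde f>0$ on $\Sigma$, and $\tilde f-f$ has compact support and zero integral. By de Rham's theorem for compact supports, $\tilde f-f=\operatorname{div}_\omega W$ for a field $W$ with compact support in $\Sigma\setminus Z$. Average $W$ over $SO(d)$ and add it to $F$. Doing this in every component proves statement 3. ∎

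### 7.2. Realization by local feedback

**Lemma 7.2.** *Let $\varphi$ be the time-one map of a field $F\in L+\mathfrak g$. For every compact $\mathcal K\subset M$ and every $\eta>0$, there is an admissible law (5), with globally defined solutions, such that the period map $h$ of (6) fixes $\mathcal N$ pointwise and satisfies*
$$|h(y)-\varphi(y)|\le\eta(1+|y|)\ \text{ on }M,\qquad\|Dh-D\varphi\|\le\eta\ \text{ on }\mathcal K.\tag{15}$$

*Proof.* All the maps to be approximated are smooth and globally Lipschitz, so approximation in the sense of (15) is preserved by finite compositions.

Approximate $F-L$ in $\mathfrak B$ by a finite sum $Y_1+\dots+Y_k$ of fields whose flows lie in $\Gamma$. By Gronwall's inequality and the Lie–Trotter formula, $\varphi$ is approximated for large $N$ by
$$\big(e^{L/N}e^{Y_1/N}\cdots e^{Y_k/N}\big)^N.$$
The global estimate holds because each step of the formula has error $O((1+|y|)/N^2)$. This product is a finite composition of maps $\exp(\Phi_\sigma^*X)$, where either $X\in\mathfrak X_i$ and $\sigma\in\mathcal I$, or $X=L/N$ and $\sigma=0$.

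We spend one period of $\rho$ on each factor. In (6) apply the feedback $\delta(t)X(y)$, where $\delta\ge0$ is a smooth pulse of integral one supported in $(0,T)$. The variable $\tilde y=\Phi_{-\tau(t)}(y)$ satisfies
$$\dot{\tilde y}=\delta(t)\,\big(\Phi_{\tau(t)}^*X\big)(\tilde y),$$
and it agrees with $y$ at times $0$ and $T$. Let the pulse concentrate at a time where $\tau=\sigma$. We have $\Phi_\tau^*X-\Phi_\sigma^*X=O(|\tau-\sigma|(1+|y|))$, and the derivatives converge on compact sets. So the map over this period approximates $\exp(\Phi_\sigma^*X)$.

Concatenating these finitely many periods and repeating them gives the law. The feedback vanishes on $\mathcal C$, so $h$ fixes $\mathcal N$ by (P1). ∎

*Proof of Theorem 3.2.* Take $F$ and $P$ from Lemma 7.1. In the norm $\|y\|_Q=(y^TQy)^{1/2}$ we have $\|\varphi(y)\|_Q\le\theta\|y\|_Q+C$ with $\theta<1$. By (15), the same estimate holds for $h$ with slightly larger constants, uniformly for small $\eta$. Hence there is a fixed closed ball $\mathcal K\supset P$ that every orbit of $h$ enters and never leaves. In particular, relative positions are bounded. Apply Lemma 7.2 with this ball and a small $\eta$.

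*Orbits in $P$.* Since $\varphi(P)\subset\operatorname{int}P$, the map $h$ sends a fixed neighbourhood of $P$ into $P$. The chain recurrent set is upper semicontinuous under perturbation, and hyperbolic fixed points remain locally maximal invariant sets under $C^1$ perturbation [23]. Therefore every orbit of $h$ in $P/SO(d)$ converges to a silent orbit. The orbit of $p$ is a hyperbolic sink of $h$. The others are hyperbolic saddles, whose stable manifolds have codimension one. Thus almost every point of $P$ converges to the orbit of $p$.

*Orbits that avoid $P$.* Let $\Lambda$ be the set of points of $\mathcal K$ whose forward orbits never meet $P$. If $y\in\Lambda$, then $\varphi(y)\notin P$, since otherwise $h^2(y)\in P$. So the trajectory of $F$ from $y$ avoids $P$ up to time one.

By Lemma 7.1 and (14), $\operatorname{div}_\omega F$ has a positive lower bound outside $P$. The Jacobian of $\varphi$ with respect to $\omega$ thus exceeds one on $\Lambda$ by a margin independent of $\eta$. For small $\eta$, the Jacobian $J_h$ of $h$ also exceeds one there. But $h$ is injective and $h(\Lambda)\subset\Lambda$, so
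$$\int_\Lambda J_h\,\omega=\omega(h(\Lambda))\le\omega(\Lambda)<\infty.$$
Hence $\omega(\Lambda)=0$. Diffeomorphisms preserve null sets, so almost every point of $M$ converges to the orbit of $p$.

*Return to the original coordinates.* Hyperbolicity of the sink gives (3), and gives exponential convergence throughout its basin. Since $h$ fixes the orbit of $p$ pointwise, the increments $h^{k+1}(y)-h^k(y)$ decay exponentially. So $y(t)$ converges exponentially to a single point $Rp$ of $M$. By (5), $\dot z_i-\dot\rho Rp_i$ then decays exponentially. Consequently $z_i-\rho Rp_i$ converges exponentially to a vector $b$, which is the same for all agents. ∎

Together with Lemmas 4.1, 5.2 and 5.3, this proves that (c) implies (b), and completes the proof of Theorem 3.1.

## 8. Examples

### 8.1. Formations in the plane

A graph is rigid on the line exactly when it is connected.

**Corollary 8.1.** *On every strongly connected digraph with $n\ge3$, and for every smooth positive nonconstant periodic scale, every generic planar shape can be stabilized almost globally about a suitable centre.*

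On a directed ring each agent senses one other agent, and $G_\triangle$ is a cycle. A constant scale works only for $n=3$, while a periodic scale works for every $n$.

The mechanism can be read from (9). Let $\omega_i$ be the angular velocity of star $i$ in a flex, and let $j$ be the agent sensed by $i$. With the centre at the origin,
$$\langle p_j-p_i,(Ax)_j-(Ax)_i\rangle=(\omega_j-\omega_i)\det(p_i,p_j).$$
At rest, no agent can see a bend of the ring at $j$. The scaling converts the bend into a length error that agent $i$ measures, unless the centre lies on the line through $p_i$ and $p_j$.

### 8.2. Formations in space

**Corollary 8.2.** *Let $G$ be a connected undirected graph of minimum degree at least two, and let $p$ be generic in $\mathbb R^3$. Every smooth positive nonconstant periodic scale permits almost global stabilization about a suitable centre. A constant scale permits stabilization if and only if the multigraph with five copies of each edge of $G$ contains six edge-disjoint spanning trees.*

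*Proof.* The stars of adjacent agents share two vertices, so $G_\triangle=G^2$ is rigid in the plane. By the molecular theorem [24, 25], the spanning tree condition is equivalent to rigidity of $G^2$ in $\mathbb R^3$. Apply Theorem 3.1. ∎

Thus a spatial ring can be stabilized at constant scale only if it has at most six agents, and a graph with a bridge never can. A periodic scale removes both restrictions.

For directed graphs in space, the condition does not reduce to connectivity. Take $k\ge2$ groups $\{a_s,b_s,c_s\}$, indexed cyclically. Let $a_s$ and $b_s$ each sense the other two members of their group, and let $c_s$ sense $a_{s+1}$ and $b_{s+1}$. Then $G_\triangle$ has $3k$ vertices and $5k$ edges, too few for rigidity in $\mathbb R^3$. In the plane it is a ring of $k$ rigid bodies joined by pins, which is rigid exactly when $k\le3$. So a nonconstant scale is necessary and sufficient for $k=2,3$, and no periodic scale works for $k\ge4$.

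## 9. Conclusions and Future Works

For generic shapes and under Assumption 2.1, a nonconstant periodic scale about a suitable centre lowers the dimension in which $G_\triangle$ must be rigid by exactly one. In this setting, the graphs that allow local exponential stabilization also allow almost global stabilization by smooth feedback without memory or communication.

The construction has limitations. The design is centralized and performed offline, it gives no bounds on the gains or the period, and it does not prevent collisions. A small or slow variation of the scale also has a price. If $G_\triangle$ is not rigid in $\mathbb R^d$, equation (4) shows that in the linearized system a disturbance of order $\max|\dot\rho|$ sustains a shape error of order one.

Several questions remain open. They include explicit low-gain laws, almost global stabilization about a prescribed centre such as the centroid, graphs that are not strongly connected, and the removal of the extra degree condition for $d\ge4$.
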